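# When Functional and Finite Tests Never Agree: Slutsky Rank in the Collective Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A model of demand can be tested through restrictions on the derivatives of the demand function, or through revealed preference conditions on finite data. We ask whether the second kind of test must eventually detect every violation of the first. For the collective household model, it need not. With any number of goods, every demand that is $C^2$-close to a smooth rational one is exactly the demand of an efficient household with two egoistic members. The members have nearly identical concave utilities and Lipschitz demands, and they divide income nearly equally according to one fixed discontinuous rule. Every finite sample from such a demand is also generated by an infinitely differentiable household. Hence the revealed preference conditions of all finite samples together imply neither the symmetry-plus-rank-one (SR1) restriction of Browning and Chiappori nor any other polynomial differential equation. The regularity in this result is sharp. SR1 holds for every sharing rule if utilities are $C^2$, and for every continuous sharing rule if marginal utilities are Lipschitz.

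**Keywords:** revealed preference, finite data, collective model, Slutsky matrix, sharing rule

**JEL classification:** C12, D11, D13

## 1 Introduction

An analyst who wants to test a model of demand can check a restriction on the derivatives of the demand function, or check revealed preference (RP) conditions on the observed choices. Gauthier, Malhotra, and Troccoli Moretti (2024) propose a way to run the first kind of test on finite data, as a substitute for RP tests that are hard to compute. Their proposal raises a prior question. *If a smooth demand violates the functional restriction of a model, must some finite sample from it fail the model's RP test?*

For a single consumer the answer is yes, because an asymmetric Slutsky matrix produces revealed preference cycles (Houthakker, 1950; Shafer, 1977). Since derivatives are limits of finite differences, one might expect the same answer in general. This paper shows that the answer is no for the leading alternative to the single consumer, the collective household.

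Browning and Chiappori (1998) showed that the Slutsky matrix of an efficient two-person household is the sum of a symmetric matrix and a matrix of rank at most one. This restriction, SR1, is a nontrivial system of equations once there are five goods. We prove three results about it.

1. Every demand in a $C^2$-neighborhood of a smooth rational demand is generated by two egoistic members with Lipschitz demands. Each of its finite samples is generated by a $C^\infty$ household. The RP test therefore has power zero, at every sample size, against an open set of demands that violate SR1.
2. SR1 returns if the members' utilities are $C^2$, with no regularity of the sharing rule. It also returns if the sharing rule is merely continuous.
3. Efficiency with Lipschitz members still rules out large asymmetries of high rank. It restricts the Slutsky matrix by inequalities, though not by equations.

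The main argument runs as follows. When the utility of member 1 is held fixed, the household behaves like one rational consumer. The set of budgets thus splits into a one-parameter family of level sets, on each of which demand is rational. If these sets are hypersurfaces, the Slutsky matrix is symmetric on a hyperplane, which is SR1. But the level sets can also be totally disconnected, and on a sufficiently disconnected set every Lipschitz vector field is a gradient.

The difficulty is that each member's demand can depend only on prices and on that member's own income. Both members must be confined to disconnected sets of budgets, while their incomes add up to every possible total and their demands add up to a prescribed function. We achieve this by letting the members take turns carrying the digits of household income. Small transfers tell each member, with a delay, which digits the other has carried. The cost of the delay is of second order, so both demands remain Lipschitz.

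Section 2 gives the definitions. Section 3 proves the main theorem. Section 4 determines when SR1 does hold. Section 5 treats measurement error, the number of decision makers, and large asymmetries. Section 6 concludes.

### 1.1 Related Literature

The functional approach to collective demand is due to Browning and Chiappori (1998), building on Chiappori (1992). Chiappori and Ekeland (2006) show that the rank condition, together with negativity and regularity conditions, is locally sufficient. Dauphin et al. (2011) use rank conditions to count decision makers. This literature takes preferences and the decision process to be differentiable. Theorem 4.1 weakens these assumptions in two directions, and Theorem 3.1 shows that the two weakenings cannot be combined.

The RP approach is developed by Cherchye, De Rock, and Vermeulen (2007, 2011). It is known to detect things that the functional approach misses. It can reject the model with three goods, and it can distinguish private from public consumption (Cherchye, De Rock, and Platino, 2013). We establish a gap in the opposite direction, which to our knowledge is new. Crawford and Tian (2026) show that RP conditions lose content as the number of goods grows with the sample size fixed. Here the number of goods is fixed and the sample is arbitrarily large.

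Gauthier, Malhotra, and Troccoli Moretti (2024, 2026) obtain tests with power tending to one under known smoothness bounds on demand. Our results do not contradict theirs. They show that for the collective model such bounds can be the entire source of a test's power.

Our proof borrows from geometric analysis. Prescribing gradients on Cantor sets goes back to Whitney (1935) and Alberti (1991). Balogh (2003) showed that a $C^{1,1}$ graph can be tangent to a nonintegrable field of hyperplanes on a much larger set than a $C^2$ graph can; see also Alberti, Massaccesi, and Merlo (2025a,b). Lemma 3 is a variant of these constructions, and Section 4.2 is in the spirit of their weak Frobenius theorems. Using one inner function for all targets recalls Kolmogorov (1957), and our check digit is the basic device of network coding (Ahlswede et al., 2000). The new step is the additive Lipschitz splitting in Lemmas 1 and 2.

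## 2 Setup

There are $\ell=m+1\ge 2$ goods, and the last is the numeraire. A budget is $z=(p,w)\in\mathbb R^m_{++}\times\mathbb R_{++}$, and we write $\bar p=(p,1)$. Household budgets lie in a compact box $Z\subset\mathbb R^\ell_{++}$ with nonempty interior.

A *demand* $x:Z\to\mathbb R^m$ lists the quantities of the first $m$ goods. The full bundle is $\bar x(z)=(x(z),\,w-p\cdot x(z))$, so homogeneity and Walras' law are built in. The Slutsky matrix is
$$S_x=D_px+(\partial_wx)\,x^\top .$$
The $C^{1,1}$ norm of a function is its $C^1$ norm plus the Lipschitz constant of its gradient.

**Definition 1 (Regular Utility).** A function $U:\mathbb R^\ell_{++}\to\mathbb R$ is *regular* if its gradient is strictly positive and locally Lipschitz, it is strongly concave on compact convex sets, and its upper contour sets are closed in $\mathbb R^\ell$.

An example is $\sum_j\log y_j$. A regular utility has unique interior Marshallian and Hicksian demands, and both are locally Lipschitz. Indeed, they have the form $(\nabla U)^{-1}(\lambda\bar p)$, and strong concavity makes $\lambda>0$ a locally Lipschitz function of the constraint. The indirect utility $v$ and the expenditure function $e$ satisfy the usual envelope formulas: $\nabla v=\lambda\,(-x,1)$, and $\nabla_pe$ is Hicksian demand. If $U$ is $C^{k+1}$, the demands are $C^k$.

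**Definition 2 (Household).** A *household* consists of regular utilities $U_1,U_2$ and a *sharing rule* $\rho:Z\to\mathbb R$ such that $\rho$ and $w-\rho$ are positive and bounded away from zero. Its demand is
$$x(z)=x_1(p,\rho(z))+x_2(p,w-\rho(z)),\tag{1}$$
where $x_i$ is the demand of $U_i$. The household is *smooth* if $U_1,U_2,\rho$ are $C^\infty$. The set of demands of smooth households is $\mathcal C$.

In words, the members divide income and then shop separately. The outcome is Pareto efficient at every budget.

**Definition 3 (SR1).** A $C^1$ demand satisfies *SR1* if $\operatorname{rank}(S_x-S_x^\top)\le2$ on $Z$.

Differentiating (1) for a smooth household gives
$$S_x=S_{x_1}+S_{x_2}+(\partial_wx_1-\partial_wx_2)(\nabla_p\rho+x\,\partial_w\rho-x_1)^\top .$$
Hence every demand in $\mathcal C$ satisfies SR1 (Browning and Chiappori, 1998).

**Definition 4 (Finite Rationalizability).** A demand $x$ is *finitely rationalizable* if, on each finite subset of $Z$, it coincides with some element of $\mathcal C$.

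In words, no finite dataset drawn from $x$ contradicts the smooth model. Such a demand always passes the RP test for two egoistic members. It therefore also passes the test for the general collective model, which allows public goods and externalities.

## 3 Finite Tests of the Collective Model

Fix a regular $C^\infty$ utility $U_0$ with demand $x^0$. Put $U_*(y)=U_0(2y)$, whose demand is $\frac12x^0(p,2w)$. Two members with utility $U_*$ who share income equally generate $x^0$.

**Theorem 3.1.** *For every $\eta>0$ there are a Borel sharing rule $\rho$ with $|\rho-w/2|\le\eta$ and a number $c>0$ with the following property. For every $C^2$ demand $x$ with $\|x-x^0\|_{C^2(Z)}\le c$:*

1. *There are regular utilities $U_i=U_*+\varphi_i$, with $\varphi_i$ compactly supported and $\|\varphi_i\|_{C^{1,1}}\le\eta$, such that the household $(U_1,U_2,\rho)$ has demand $x$ at every budget in $Z$.*
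2. *The demand $x$ is finitely rationalizable, by smooth households that obey the same two bounds.*

**Corollary 1.** *If $\ell\ge5$, there is a nonempty $C^2$-open set of finitely rationalizable demands that violate SR1. For any $\ell$ and $k$, no nonzero polynomial in $(z,x(z),Dx(z),\dots,D^kx(z))$ vanishes for all finitely rationalizable $C^\infty$ demands and all $z$.*

*Proof.* Let $J$ be antisymmetric of rank $2\lfloor m/2\rfloor$, let $z_0=(p_0,w_0)$ be interior, and put
$$x^\epsilon(z)=x^0(z)+\epsilon J(p-p_0).\tag{2}$$
At $z_0$ we have $S_{x^\epsilon}-S_{x^\epsilon}^\top=2\epsilon J$. For small $\epsilon>0$, Theorem 3.1 covers a neighborhood of $x^\epsilon$, and having rank at least four at $z_0$ is an open condition.

For the second claim, add small polynomials of degree at most $k$ to $x^0$ and vary $z$. The budget, the demand and its distinct partial derivatives then fill an open set. ∎

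The rest of this section proves the theorem. We fix a small scale $r\in(0,1)$. Constants denoted by $C$ never depend on $r$ or on $x$.

### 3.1 The Sharing Rule

Set $\gamma=2^{m+5}$, $\beta=\gamma^2$ and $\delta=\beta^{-2}$. Given a budget $z=(p,w)$, proceed as follows.

1. **Digits.** Let $P_k=\lfloor p/(r\delta^k)\rfloor\in\mathbb Z^m$. Take the base-$\beta$ expansion
$$w/r=n+\sum_{k\ge1}(\beta g_k+h_k)\delta^k,\qquad n=\lfloor w/r\rfloor,\quad g_k,h_k\in\{0,\dots,\beta-1\},$$
choosing the terminating expansion when there are two.

2. **Check digits.** Define $s_1,s_2,\ldots\in\{0,\dots,\gamma-1\}$ by
$$(g_j+h_j)\bmod\beta=\gamma s_{2j-1}+s_{2j}.$$

3. **Messages.** For $k\ge1$, the triple $(P_k\bmod2,\ n\bmod4,\ s_k)$ has $2^{m+2}\gamma=\beta/8$ possible values. Encode it, by a fixed bijection, as an even integer $M_k\in[0,\beta/4)$.

4. **Shares.** Let $B_0=2\lfloor n/4\rfloor$ and $A_0=n-B_0$. For $k\ge1$ let
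$$A_k=h_k+(\beta-1)M_k,\qquad B_k=\beta g_k-(\beta-1)M_k .$$
Put $a_k=r\sum_{j=0}^kA_j\delta^j$ and $b_k=r\sum_{j=0}^kB_j\delta^j$, with limits $a_\infty$ and $b_\infty$.

The messages cancel, so $a_\infty+b_\infty=w$. We define $\rho(z)=a_\infty$, which is a Borel function of $z$. The members' budgets are $z^1=(p,a_\infty)$ and $z^2=(p,b_\infty)$.

For $k\ge1$ we have
$$0\le A_k\le\beta^2/4,\qquad -\beta^2/4\le B_k\le\beta^2.\tag{3}$$
Hence $|a_{j+1}-a_j|$ and $|b_{j+1}-b_j|$ are at most $r\delta^j$, and all the $a_k$ and $b_k$ lie within $3r$ of $w/2$. In particular, $\rho$ is a sharing rule when $r$ is small.

For $k\ge1$, the *level-$k$ address* of $z$ is $(P_k,A_0,\dots,A_k)$ for member 1 and $(P_k,B_0,\dots,B_k)$ for member 2. It determines that member's addresses at all lower levels. Primes will mark objects attached to a second budget $z'$.

**Lemma 1.** *Fix a member $i$ and a level $k\ge1$.*

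- *(a) If $z,z'$ have the same address, then $|z^i-z'^i|_\infty\le2r\delta^k$.*
- *(b) If they have different addresses, then $|z^i-z'^i|_\infty\ge\frac23r\delta^k$.*
- *(c) If they have the same address, then $(A_j,B_j)=(A_j',B_j')$ for $0\le j\le\lfloor k/2\rfloor$.*

*In particular, $z\mapsto z^i$ is injective.*

*Proof.* We first note that each member can decode the messages. For $j\ge1$, the number $(\beta-1)M_j$ is a multiple of $2(\beta-1)$, which exceeds $h_j$. So $A_j$ determines $(M_j,h_j)$. Also $B_j\equiv M_j\pmod\beta$, so $B_j$ determines $(M_j,g_j)$.

By (3), the terms after index $j$ contribute at most $\frac13r\delta^j$ to $|a_\infty-a'_\infty|$, and at most $\frac43r\delta^j$ to $|b_\infty-b'_\infty|$. Together with $P_k=P_k'$, this gives (a).

For (b), suppose that the member's digit strings first differ at an index $j\le k$. The $A_j$ are integers and the $B_j$ are even integers. The bounds just given then show that the member's two incomes differ by at least $\frac23r\delta^j$. If instead the strings agree up to $k$, then $P_k\ne P_k'$ and $M_k=M_k'$. Thus $P_k\equiv P_k'\pmod 2$, some coordinate differs by at least two, and $|p-p'|_\infty\ge r\delta^k$.

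For (c), the address determines $M_1,\dots,M_k$. The message $M_1$ gives $n\bmod4$, which together with either $A_0$ or $B_0$ gives $n$. For $1\le j\le\lfloor k/2\rfloor$, the messages give $(g_j+h_j)\bmod\beta$. The member knows one of $g_j,h_j$, and hence knows both.

Injectivity follows from (b) and (c). ∎

### 3.2 Splitting Demand between the Members

Consider the convex set
$$W=\{(p,a,b):\ |a-w/2|\le 3r\text{ and }|b-w/2|\le3r\text{ for some }w\text{ with }(p,w)\in Z\}.$$

**Lemma 2.** *Let $F:W\to\mathbb R^m$ be $C^2$, with $|F|\le rN$, $|DF|\le N$ and $|D^2F|\le N/r$. There are $T_1,T_2:Z\to\mathbb R^m$ such that*
$$T_1(z)+T_2(z)=F(p,a_\infty,b_\infty),\qquad |T_i|\le CrN,\qquad |T_i(z)-T_i(z')|\le CN|z^i-z'^i|.$$

In words, under this sharing rule any smooth function of prices and both incomes is a sum of Lipschitz functions of the members' own budgets.

*Proof.* Define
$$T_1(z)=F(p,a_0,b_0)+\sum_{j\ge0}\big[F(p,a_{j+1},b_j)-F(p,a_j,b_j)\big],$$
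$$T_2(z)=\sum_{j\ge0}\big[F(p,a_{j+1},b_{j+1})-F(p,a_{j+1},b_j)\big].$$
The $j$th bracket in either series has size at most $Nr\delta^j$. This gives the bound on $|T_i|$, and the sum $T_1+T_2$ telescopes to $F(p,a_\infty,b_\infty)$.

Let $z\ne z'$. If their level-1 addresses for member $i$ differ, the Lipschitz bound follows from Lemma 1(b) and the bound on $|T_i|$. Otherwise, let $k\ge1$ be the last level at which the addresses agree, and put $q=\lfloor k/2\rfloor$. Since $|z^i-z'^i|\ge\frac23r\delta^{k+1}$, it suffices to show that $|T_i(z)-T_i(z')|\le CNr\delta^k$.

Take $i=1$. We have $|p-p'|\le Cr\delta^k$ and $a_j=a_j'$ for $j\le k$. By Lemma 1(c) and (3), $b_j=b_j'$ for $j\le q$, and $|b_j-b'_j|\le2r\delta^q$ for every $j$.

The initial terms differ by at most $CNr\delta^k$, and the brackets with $j\ge k$ contribute at most $CNr\delta^k$ in total. For $j<k$, the two brackets differ by
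$$\left|\int_{a_j}^{a_{j+1}}\big[\partial_aF(p,t,b_j)-\partial_aF(p',t,b_j')\big]\,dt\right|\le CN\delta^j\big(|p-p'|+|b_j-b_j'|\big).$$
Summing over $j<k$ gives at most
$$CNr\Big(\delta^k+\sum_{j\ge q}\delta^{j+q}\Big)\le CNr\delta^k,\tag{4}$$
because $2q\ge k-1$ and $\delta$ is a fixed constant.

For $i=2$, integrate $\partial_bF$ from $b_j$ to $b_{j+1}$. The term $|b_j-b_j'|$ is replaced by $|a_{j+1}-a'_{j+1}|$. This vanishes for $j<q$ and is always at most $2r\delta^q$, so (4) applies again. ∎

### 3.3 Constructing Preferences

**Lemma 3.** *Let $K\subset\mathbb R^\ell$ be bounded and let $\Lambda\ge1$. Suppose that $K$ has nested partitions, one for each $k\ge1$, whose level-$k$ cells have diameter at most $\Lambda r\delta^k$ and are at least $r\delta^k/\Lambda$ apart. Let $G:K\to\mathbb R^\ell$ be $N$-Lipschitz, with $|G|\le rN$.*

*Then there is a function $\varphi$, supported within distance $r$ of $K$, such that $\nabla\varphi=G$ on $K$ and $\|\varphi\|_{C^{1,1}}\le C(\ell,\Lambda)N$. If $K$ is finite, $\varphi$ can be taken $C^\infty$.*

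*Proof.* Put $\epsilon_k=r\delta^k/\Lambda$. For each level-$k$ cell $Q$, choose a point $y_Q\in Q$. By mollifying an indicator function, choose a smooth $\chi_Q$ that equals one within distance $\epsilon_k/8$ of $Q$, vanishes beyond distance $\epsilon_k/4$, and satisfies $|D^j\chi_Q|\le C\epsilon_k^{-j}$ for $j\le2$.

At level one, set $v_Q=G(y_Q)$. At higher levels, set $v_Q=G(y_Q)-G(y_{Q^+})$, where $Q^+$ is the parent of $Q$. Then $|v_Q|\le CN\epsilon_k$. Define
$$\psi_k(y)=\sum_{Q\text{ of level }k}\chi_Q(y)\,v_Q\cdot(y-y_Q),\qquad \varphi=\sum_{k\ge1}\psi_k .$$
The finitely many terms of $\psi_k$ have disjoint supports, so $|D^j\psi_k|\le CN\epsilon_k^{2-j}$ for $j\le 2$. The series therefore converges in $C^1$.

The Hessian $D^2\psi_k(y)$ can be nonzero only if $\epsilon_k/8\le\operatorname{dist}(y,K)\le\epsilon_k/4$. These ranges are disjoint for different $k$. Hence every partial sum has Hessian at most $CN$, and $\nabla\varphi$ is $CN$-Lipschitz.

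At $y\in K$, the gradient of the $k$th partial sum telescopes to $G(y_Q)$, where $Q$ is the level-$k$ cell containing $y$. This converges to $G(y)$. If $K$ is finite, the cells are eventually singletons and the series terminates. ∎

*Proof of Theorem 3.1.* Take $c=r^2$. Extend $x-x^0$ to a function $\xi$ on a fixed neighborhood of the box $Z$, with $\|\xi\|_{C^2}\le Cr^2$. Put
$$F(p,a,b)=\xi(p,a+b)+\Big[x^0(p,a+b)-\tfrac12x^0(p,2a)-\tfrac12x^0(p,2b)\Big].$$
The bracket and its first derivatives vanish when $a=b$, and $|a-b|\le6r$ on $W$. Thus Lemma 2 applies with $N=Cr$.

Let $Y$ map a budget to the full bundle demanded by $U_*$. It is a smooth diffeomorphism of $\mathbb R^\ell_{++}$, and so is bi-Lipschitz on compact sets. Assign to member $i$ the bundle
$$y_i(z)=Y(z^i)+\tau_i(z),\qquad \tau_i(z)=\big(T_i(z),\,-p\cdot T_i(z)\big).$$
Since $\bar p\cdot\tau_i=0$, this bundle exhausts the budget $z^i$. By the choice of $F$, we have $y_1(z)+y_2(z)=\bar x(z)$.

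The correction $\tau_i$ has size at most $Cr^2$ and is $Cr$-Lipschitz as a function of $z^i$. For small $r$, the map $z^i\mapsto y_i(z)$ is therefore bi-Lipschitz, with constants independent of $r$ and $x$. Its image $K_i$ lies in a fixed compact subset of $\mathbb R^\ell_{++}$. Partition $K_i$ according to member $i$'s addresses. By Lemma 1, these partitions satisfy the hypothesis of Lemma 3 with a fixed $\Lambda$.

On $K_i$ define
$$G_i(y_i(z))=\nabla U_*(Y(z^i))-\nabla U_*(y_i(z))=-\int_0^1D^2U_*\big(Y(z^i)+t\tau_i(z)\big)\,\tau_i(z)\,dt .$$
The integral shows that $|G_i|\le Cr^2$ and that $G_i$ is $Cr$-Lipschitz. Lemma 3 gives $\varphi_i$ with $\nabla\varphi_i=G_i$ on $K_i$ and $\|\varphi_i\|_{C^{1,1}}\le Cr$. Its support lies in a fixed compact subset of $\mathbb R^\ell_{++}$.

For small $r$, the function $U_i=U_*+\varphi_i$ is thus regular, and both bounds involving $\eta$ hold. Moreover,
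$$\nabla U_i(y_i(z))=\nabla U_*(Y(z^i)),$$
which is a positive multiple of $\bar p$. By strict concavity, $y_i(z)$ is the demand of $U_i$ at $z^i$. This proves part 1.

For part 2, fix finitely many budgets. Apply Lemma 3 to the corresponding finite subset of each $K_i$, which gives $C^\infty$ utilities. Using bump functions with disjoint supports, replace $\rho$ by a $C^\infty$ function that has the same values at these budgets and stays within $3r$ of $w/2$. ∎

*Remark.* The inverse demand of $U_i$ differs from that of $U_*$ by a compactly supported map of Lipschitz norm $O(r)$. The same is then true of the demands. If all income effects of $U_0$ are strictly positive, all goods are therefore normal for both members when $r$ is small. Adding normality to the RP test does not restore its power.

## 4 Functional Restrictions

The household in Theorem 3.1(1) is irregular in two ways. Its marginal utilities are only Lipschitz, and its sharing rule is discontinuous. Both features are needed.

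**Theorem 4.1.** *The demand $x$ of a household satisfies SR1 in each of the following cases.*

- *(a) The utilities are $C^2$ and $x$ is $C^1$. The sharing rule is arbitrary.*
- *(b) The sharing rule is continuous and $x$ is $C^2$. The utilities are arbitrary regular utilities.*

Both proofs use the demand that results from holding member 1 at utility $u$:
$$X(z,u)=\nabla_pe_1(p,u)+x_2\big(p,w-e_1(p,u)\big).$$
It is locally Lipschitz on the open set where $e_1(p,u)<w$. With $u(z)=v_1(p,\rho(z))$, we have $x(z)=X(z,u(z))$. The function $V(z,u)=v_2(p,w-e_1(p,u))$ satisfies
$$\nabla_zV=\lambda\,(-X,1),\tag{5}$$
where $\lambda$ is positive and locally Lipschitz.

### 4.1 Twice Differentiable Utilities

*Proof of (a).* Here $X$ is $C^1$. Direct differentiation shows that the Slutsky matrix of $X(\cdot,u)$ is $D_p^2e_1+S_{x_2}$, which is symmetric.

Let $\Gamma$ be the closure of the graph of $u(\cdot)$. It is a compact subset of the domain of $X$, and the $C^1$ function $H(z,u)=x(z)-X(z,u)$ vanishes on it.

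Fix an interior budget $z_0$. Suppose that $\operatorname{rank}D_zH\ge2$ at every point of $\Gamma$ above $z_0$. By compactness, the same holds above some neighborhood $O$ of $z_0$. By the implicit function theorem, this part of $\Gamma$ is covered by countably many $C^1$ submanifolds of $\mathbb R^{\ell+1}$ of dimension $\ell-1$. Its projection to the budget space then has measure zero. But that projection is $O$, a contradiction.

Hence there are $(z_0,u)\in\Gamma$, $\zeta\in\mathbb R^m$ and $(\nu_p,\nu_w)\in\mathbb R^m\times\mathbb R$ such that
$$Dx(z_0)=D_zX(z_0,u)+\zeta\,(\nu_p^\top,\nu_w).$$
Since $x(z_0)=X(z_0,u)$, it follows that
$$S_x(z_0)=S_{X(\cdot,u)}(z_0)+\zeta\,\big(\nu_p+\nu_w\,x(z_0)\big)^\top .$$
This gives SR1 in the interior of $Z$, and continuity extends it to the boundary. ∎

### 4.2 Continuous Sharing Rules

*Proof of (b).* Write $S=S_x$, and introduce
$$\omega=dw-x\cdot dp,\qquad E_i=\partial_{p_i}+x_i\,\partial_w,\qquad\Omega=\sum_{i,j}S_{ij}\,dp_i\wedge dp_j .$$
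Then
$$df=\sum_i(E_if)\,dp_i+(\partial_wf)\,\omega,\qquad \omega\wedge d\omega=\omega\wedge\Omega,\qquad [E_i,E_j]=(S_{ji}-S_{ij})\,\partial_w.\tag{6}$$

Suppose that SR1 fails. Choose a small open ball $O\subset Z$ on which $\Omega$ has rank at least four and one fixed entry $S_{ji}-S_{ij}$ never vanishes. Since $u(\cdot)$ is continuous, we may shrink $O$ so that $X(\cdot,t)$ is defined and Lipschitz on $O$ for every $t\in u(O)$.

For such $t$, let $\omega_t=dw-X(\cdot,t)\cdot dp$. By (5), $\lambda\omega_t$ is exact, so $d\omega_t=-d\log\lambda\wedge\omega_t$ almost everywhere. Therefore
$$\omega_t\wedge d\omega_t=0\quad\text{and}\quad d\omega_t\wedge d\omega_t=0\quad\text{almost everywhere.}\tag{7}$$
If $u$ were constant on $O$, then (7) would give $\omega\wedge\Omega=0$, which is false. So we can choose $t$ such that the open sets $D=\{z\in O:u(z)>t\}$ and $\{z\in O:u(z)<t\}$ are both nonempty.

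The form $\omega-\omega_t$ is Lipschitz and vanishes on $\partial D\cap O$. Hence
$$\tilde\omega=\omega_t+\mathbf 1_D\,(\omega-\omega_t)$$
is Lipschitz on $O$. Its derivative is that of $\omega$ on $D$, and that of $\omega_t$ almost everywhere outside $D$.

By mollification, every Lipschitz one-form satisfies $d(\tilde\omega\wedge d\tilde\omega)=d\tilde\omega\wedge d\tilde\omega$ in the sense of distributions. By (7), this identity reads
$$d(\mathbf 1_D\,\omega\wedge d\omega)=\mathbf 1_D\,d\omega\wedge d\omega .$$
Since $\omega\wedge d\omega$ is $C^1$, the product rule gives $d\mathbf 1_D\wedge\omega\wedge d\omega=0$. By (6),
$$\Big(\sum_i(E_i\mathbf 1_D)\,dp_i\Big)\wedge\Omega=0 .$$

A two-form whose product with a nonzero one-form vanishes has rank at most two. So $\theta\mapsto\theta\wedge\Omega$ is injective on one-forms, and it has a left inverse with $C^1$ coefficients. We may apply this inverse because the distributions $E_i\mathbf 1_D$ have order at most one. Thus $E_i\mathbf 1_D=0$ for all $i$.

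The fields $E_i$ are $C^2$, so $[E_i,E_j]\mathbf 1_D=0$ as well. By (6), $\partial_w\mathbf 1_D=0$, and then all partial derivatives of $\mathbf 1_D$ vanish. Hence $\mathbf 1_D$ is almost everywhere constant on $O$. This contradicts the choice of $t$. ∎

### 4.3 Known Smoothness Bounds

A known bound on the derivatives of demand does give a consistent test of SR1. Let $\mathcal T_L$ reject a dataset when no demand with $C^2$ norm at most $L$ both fits the data and satisfies SR1.

Suppose that budgets are drawn independently from a distribution with full support on $Z$, and that a $C^1$ demand $x$ violates SR1. Then $\mathcal T_L$ almost surely rejects all large samples. Otherwise the Arzelà–Ascoli theorem would give a $C^1$ limit of fitted demands that satisfies SR1 and equals $x$ on a dense set.

By Theorem 4.1, $\mathcal T_L$ never rejects a household of type (a) or (b) whose demand obeys the bound. For $\ell\ge5$ it eventually rejects the demand (2), although that demand comes from an efficient household and obeys the bound when $L$ is large. The RP test never rejects it.

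A rejection of SR1 is thus a rejection of efficiency *jointly with* a regularity assumption on unobservables. Smoothness of the observed demand cannot replace that assumption.

## 5 Extensions and Other Properties

### 5.1 Uniform Continuity and Measurement Error

Let budgets be drawn independently from any probability measure $\sigma$ on $Z$, and put $\operatorname{erf}_\sigma(x,x')=\int|x-x'|^2d\sigma$.

Following Gauthier, Malhotra, and Troccoli Moretti (2024), call a restriction $\mathcal R$ *uniformly continuous at zero* for $\mathcal C$ if $\|\mathcal R(x)\|$ is uniformly small whenever $x$ is close enough to $\mathcal C$ in $\operatorname{erf}_\sigma$. Here $\mathcal R$ may be any map from $C^2$ demands to a normed space.

**Proposition 1.** *Let $x$ be any demand covered by Theorem 3.1.*

1. *Every restriction that is uniformly continuous at zero for $\mathcal C$ vanishes at $x$. For $\ell\ge5$, no such restriction characterizes $\mathcal C$, even among $C^\infty$ demands.*
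2. *Suppose that demand is observed with additive i.i.d. errors that are independent of budgets and have a density on $\mathbb R^m$. At every sample size, any test of size $\alpha$ for $\mathcal C$ has power at most $\alpha$ against $x$.*

*Proof.* Replace each $\varphi_i$ by the $j$th partial sum of its series in Lemma 3. This gives regular $C^\infty$ utilities that converge uniformly to $U_i$. Since maximizers are unique, their demands converge uniformly on compact sets.

Choose smooth $\rho_j$ within $3r$ of $w/2$ such that $\rho_j\to\rho$ $\sigma$-almost everywhere. The resulting demands $x^{(j)}\in\mathcal C$ are uniformly bounded and converge to $x$ $\sigma$-almost everywhere. Hence $\operatorname{erf}_\sigma(x^{(j)},x)\to0$, which forces $\mathcal R(x)=0$. Example (2) completes part 1.

Let $f$ be the error density. For $n$ observations, the total variation distance between the laws of the data under $x^{(j)}$ and under $x$ is at most
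$$n\int\big\|f(\cdot-x^{(j)}(z))-f(\cdot-x(z))\big\|_{L^1}\,d\sigma(z).$$
This tends to zero because translation is continuous in $L^1$. Part 2 follows. ∎

### 5.2 The Number of Decision Makers

A smooth household with $k$ members satisfies $\operatorname{rank}(S_x-S_x^\top)\le2(k-1)$ (Browning and Chiappori, 1998; Chiappori and Ekeland, 2006). Applying this bound and Theorem 3.1 to (2) gives the following.

**Corollary 2.** *There is a $C^\infty$ demand that no smooth household with fewer than $\lceil\ell/2\rceil$ members generates, although each of its finite samples is generated by a smooth household with two members.*

The two ways of counting decision makers can therefore disagree by an arbitrarily large amount.

### 5.3 Large Asymmetries

Theorem 3.1(1) does not extend to all demands with a negative definite Slutsky matrix.

**Proposition 2.** *Let $J$ be an antisymmetric $m\times m$ matrix of rank at least four. For all sufficiently large $\kappa$, no household has a $C^1$ demand with $S_x(z_0)=-I+\kappa J$ at an interior budget $z_0$.*

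*Proof.* We first choose $\kappa$. A subspace on which the bilinear form $d'\cdot Jd$ vanishes has dimension at most $m-2$. A $\theta$-separated subset of the unit ball that lies within $\theta$ of such a subspace has at most $C_m\theta^{-(m-2)}$ points. Fix $\theta\in(0,1)$ with $C_m\le\theta^{-1/2}$.

For large $\kappa$, every subset of the unit ball on which $|d'\cdot Jd|\le9/\kappa$ lies within $\theta$ of such a subspace. Otherwise, a Hausdorff limit of counterexamples would span a subspace on which the form vanishes, and this subspace would approximate them.

Suppose that a household exists for such a $\kappa$. Constants below may depend on the household, but not on the mesh $s$.

*A large set of prices.* Take a grid of mesh $s$ in a small fixed cube $O$ around $z_0$. The pairs of utility levels attained by the members lie in $O(s^{-2})$ squares of side $s$. So some square corresponds to a set $E$ of at least $c_1s^{-(m-1)}$ grid budgets.

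Let $(t_1,t_2)$ be the utility pair at one budget of $E$, and put $e(p)=e_1(p,t_1)+e_2(p,t_2)$. This function is concave, and on $E$ we have
$$w=e(p)+O(s),\qquad x(z)=\nabla e(p)+O(s).\tag{8}$$
By the first relation, only boundedly many budgets of $E$ share a price. The set $\Pi$ of prices occurring in $E$ therefore has at least $c_2s^{-(m-1)}$ elements.

*An upper bound on that set.* If $O$ is small, then $Dx$ is uniformly close to $Dx(z_0)$ and $\nabla e$ is uniformly close to $x(z_0)$. Hence (8) gives, for $p,p+d\in\Pi$,
$$|\nabla e(p+d)-\nabla e(p)-S_x(z_0)d|\le|d|+C_1s .$$
If $|d|\le R$ and $R\ge C_1s$, then $\nabla e(p+d)-\nabla e(p)$ is within $3R$ of $\kappa Jd$.

Now let $p,\ p+d,\ p+d'\in\Pi$, with $|d|,|d'|\le R$. Summing the concavity inequalities for $e$ around this triangle gives
$$0\le[\nabla e(p+d)-\nabla e(p)]\cdot(d'-d)-[\nabla e(p+d')-\nabla e(p)]\cdot d'\le\kappa\,d'\cdot Jd+9R^2 .$$
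Exchanging $d$ and $d'$ shows that $|d'\cdot Jd|\le9R^2/\kappa$.

By the choice of $\kappa$, the part of $\Pi$ within distance $R$ of $p$ is covered by at most $\theta^{-(m-3/2)}$ balls of radius $\theta R$ centered in $\Pi$. Iterating until the radius falls below $C_1s$ yields $|\Pi|\le Cs^{-(m-3/2)}$. For small $s$, this contradicts the lower bound. ∎

## 6 Conclusion

Functional and RP tests of the same model need not agree in the limit. Near any smooth regular rational demand, the two-member collective model places no restriction on finite data, although its smooth version satisfies a system of differential equations. Those equations depend on continuity of either the sharing rule or the second derivatives of the members' utilities.

The result has two limits. The neighborhood in Theorem 3.1 is small, and we make no claim about its empirical size. We also assume that only aggregate demand is observed, without assignable goods or distribution factors. An exact description of the finitely rationalizable demands remains open, and by Corollary 1 it cannot include any nontrivial polynomial identity among the derivatives of demand.
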